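# A Simple Proof of the Archive Speed-ups for NSGA-II and SMS-EMOA

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective evolutionary algorithm (MOEA) that records its non-dominated solutions in an archive can work with a very small population. Bian, Ren, Li and Qian (IJCAI 2024) made this precise for NSGA-II with population size $\mu\ge4$ and SMS-EMOA with $\mu\ge2$. With an archive, both algorithms find the Pareto front of OneMinMax in $O(\mu n\log n)$ expected fitness evaluations, and that of LeadingOnesTrailingZeroes in $O(\mu n^2+\mu^2n\log n)$. In this paper, we derive all four bounds by one short argument. Its core is a product inequality for one-point crossover, which holds for every population, for both problems and for both selection rules. It replaces the six crossover estimates of the original analysis and removes the case distinction on the composition of the population.

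## 1 Introduction

In multi-objective optimization, several conflicting criteria are optimized together, and the task is to find their best trade-offs, which form the Pareto front. MOEAs such as NSGA-II [Deb et al., 2002] and SMS-EMOA [Beume et al., 2007] approach this task by evolving a population of fixed size. Since a small population has to discard good solutions, it is often accompanied by an archive of the non-dominated solutions seen so far [Li et al., 2024].

Bian et al. [2024] gave theoretical support to this practice. For NSGA-II and SMS-EMOA on OneMinMax and LeadingOnesTrailingZeroes (LOTZ), they proved the bounds in the last row of Table 1. These allow a constant population size, and then improve on the guarantees in the first two rows by a factor of $\Theta(n)$.

| Algorithm | Population size | OneMinMax | LOTZ |
|---|---|---|---|
| NSGA-II, no archive [Bian and Qian, 2022] | $\mu\ge2(n+1)$ | $O(\mu n\log n)$ | $O(\mu n^2)$ |
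| SMS-EMOA, no archive [Zheng and Doerr, 2024] | $\mu\ge n+1$ | $O(\mu n\log n)$ | $O(\mu n^2)$ |
| NSGA-II / SMS-EMOA with an archive ([Bian et al., 2024]; Theorem 1 below) | $\mu\ge4$ / $\mu\ge2$ | $O(\mu n\log n)$ | $O(\mu n^2+\mu^2n\log n)$ |

*Table 1: Expected number of fitness evaluations until the Pareto front is found, for problem size $n$.*

In this paper, we give a simpler proof of the last row. The delicate step is to show that crossover fills in the front quickly, although little is known about the population. For OneMinMax, the original proof counts the copies of $0^n$ and $1^n$, and designs different matings according to whether one of them occupies a quarter of the population. It uses a further estimate for LOTZ, and then recomputes all three estimates for the second algorithm.

We instead fix the target vector $(k,n-k)$. Let $\alpha$ be the probability that a selected parent reaches $k$ in the first objective, and $\beta$ the probability that it reaches $n-k$ in the second. We show that an offspring hits the target with probability $\Omega(\alpha\beta/n)$. Once $0^n$ and $1^n$ are in the population, we have $\alpha,\beta\ge1/\mu$. On OneMinMax we also have $\alpha+\beta\ge1$, which saves a factor of order $\mu$. Nothing else about the population is needed.

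Running time analysis of MOEAs began with simple algorithms [Laumanns et al., 2004; Giel and Lehre, 2010], for which Qian et al. [2013] showed that crossover can accelerate filling the Pareto front. The analysis of NSGA-II came later [Zheng and Doerr, 2023; Bian and Qian, 2022]. More recently, archives have been studied together with stochastic population update [Ren et al., 2025] and as a source of parents [Ren et al., 2026]. These two papers concern modified algorithms, and we know of no earlier simplification of the proof in [Bian et al., 2024].

Several of our ingredients come from this literature. The plan of reaching the extremes by mutation and the remaining points by crossover is that of Bian and Qian [2022] and Bian et al. [2024], as is the argument for Lemma 1. Dang et al. [2024] isolate a similar preservation property under the name 0/1-monotonicity. Bian et al. [2024] also use the fact that crossing a string with $0^n$ or $1^n$ can give every intermediate number of 1-bits. Adding up waiting times is the standard fitness-level method [Wegener, 2002]. Our contribution is the product inequality (Lemma 2) and its combination with $\alpha+\beta\ge1$. The proof below does not rely on any cited result.

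## 2 Preliminaries

This section recalls the setting of [Bian et al., 2024]. We write $[a..b]=\{a,a+1,\dots,b\}$ and assume $n\ge2$. Populations are multisets.

### 2.1 Multi-objective Optimization

We maximize a pair of objectives $f=(f_1,f_2)$ over $\{0,1\}^n$.

**Definition 1 (Domination).** A solution $x$ *weakly dominates* $y$ if $f_1(x)\ge f_1(y)$ and $f_2(x)\ge f_2(y)$. It *dominates* $y$ if, in addition, $f(x)\ne f(y)$. The solutions that no solution dominates are *Pareto optimal*, and their objective vectors form the *Pareto front*.

### 2.2 NSGA-II and SMS-EMOA

Both algorithms start with a population $P$ of $\mu$ random solutions. A generation creates a multiset $P'$ of offspring and then keeps $\mu$ members of $P\cup P'$. Offspring are created in *trials*, which are independent given $P$. A trial has three steps.

1. Select two parents $x,y$ from $P$, independently and by the same rule.
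2. With probability $0.9$, apply one-point crossover: choose $i\in[1..n]$ uniformly and set $x'=x_1\cdots x_i\,y_{i+1}\cdots y_n$. Otherwise set $x'=x$.
3. Flip each bit of $x'$ independently with probability $1/n$. We call the resulting offspring the *child* of the trial.

Since $(1-1/n)^n\ge1/4$, step 3 flips no bit with probability at least $1/4$. It flips a prescribed bit and no other with probability at least $1/(4n)$.

**NSGA-II** has even $\mu$ and performs $\mu/2$ trials per generation. Each trial also yields a second offspring, by mutating $y_1\cdots y_i\,x_{i+1}\cdots x_n$, or $y$ if there was no crossover. We count its evaluation but never rely on it.

The members of a multiset $S$ are compared as follows. Those not dominated within $S$ have rank 1, those not dominated within the remainder have rank 2, and so on. The members of each rank are sorted once by each objective. In each sorted list, the first and last members receive the value $\infty$. Every other member receives the difference between the objective values of its two neighbors, divided by the range of the list (or $0$ if the range is zero). The *crowding distance* of a member is the sum of its two values. A member is *better* than another if it has smaller rank, or equal rank and larger crowding distance.

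A parent is selected by binary tournament: two members of $P$ are drawn uniformly with replacement, and the better one with respect to $S=P$ wins, a fair coin deciding ties. The next population consists of the $\mu$ best members of $S=P\cup P'$, with ties broken arbitrarily.

**SMS-EMOA** performs one trial per generation and selects parents uniformly. (Drawing $y$ even when it is not used changes nothing.) From $P\cup P'$ it removes a member of the last rank with the smallest hypervolume contribution, subject to the rule that a maximizer of $f_1$ and a maximizer of $f_2$ are always retained. This rule is part of the algorithm in [Beume et al., 2007; Bian et al., 2024], and it is all we use about the update.

### 2.3 NSGA-II and SMS-EMOA with an Archive

The archive is initially empty and has no influence on the search. Each offspring enters it unless an archived solution dominates the offspring. On entering, it replaces the archived solutions that it weakly dominates. Hence, once an offspring attains a vector of the Pareto front, this vector stays represented in the archive forever. The *running time* is the number of fitness evaluations until the archive represents the whole front.

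### 2.4 OneMinMax and LeadingOnesTrailingZeroes

**Definition 2 (OneMinMax [Giel and Lehre, 2010]).** Here $f_1(x)$ is the number of 1-bits of $x$, and $f_2(x)$ is its number of 0-bits.

**Definition 3 (LOTZ [Laumanns et al., 2004]).** Here $f_1(x)$ is the length of the longest prefix of 1-bits of $x$, and $f_2(x)$ is the length of its longest suffix of 0-bits.

The order of the two objectives is immaterial, and we have chosen it so that $1^n$ maximizes $f_1$ in both problems. Both have the Pareto front $\{(k,n-k)\mid k\in[0..n]\}$.

## 3 Analysis of NSGA-II and SMS-EMOA with an Archive

In this section, we prove Theorem 1, which comprises Theorems 1–4 of [Bian et al., 2024].

**Theorem 1.** *Consider NSGA-II with $\mu\ge4$ or SMS-EMOA with $\mu\ge2$, equipped with an archive. From any initial population, the expected running time is $O(\mu n\log n)$ on OneMinMax and $O(\mu n^2+\mu^2n\log n)$ on LOTZ.*

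The proof uses two lemmas. Let $M_j=\max_{x\in P}f_j(x)$ for $j\in\{1,2\}$. Lemma 1 says that these best values are kept and are available for reproduction. It is the only place where the two algorithms are treated separately.

**Lemma 1.** *Under the assumptions of Theorem 1, for $j\in\{1,2\}$:*

*(a) the next population contains a maximizer of $f_j$ in $P\cup P'$;*

*(b) a selected parent $x$ satisfies $f_j(x)=M_j$ with probability at least $1/\mu$.*

*Proof.* For SMS-EMOA, both claims hold by definition. For NSGA-II, the maximum of $f_j$ over a multiset $S$ is attained in rank 1, namely by a maximizer whose other objective is largest. So some maximizer $z$ ends the rank-1 list sorted by $f_j$, and has infinite crowding distance. No member of $S$ is better than $z$. At most three others are equally good, because two lists have only four ends.

Taking $S=P\cup P'$ gives (a), as $\mu\ge4$. Taking $S=P$ gives (b), as $z$ wins a tournament with probability at least $\frac1{\mu^2}+\frac2\mu\left(1-\frac1\mu\right)\cdot\frac12=\frac1\mu$. ∎

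Lemma 2 is the product inequality. It uses only that the two parents are independent and identically distributed.

**Lemma 2.** *On either problem, fix any population and any $k\in[0..n]$. For a selected parent $x$, let*
$$\alpha_k=\Pr[f_1(x)\ge k],\qquad \beta_k=\Pr[f_2(x)\ge n-k].$$
*Then the child of a trial has the objective vector $v=(k,n-k)$ with probability at least $\alpha_k\beta_k/(40n)$.*

*Proof.* For the parents $x,y$ and $i\in[0..n]$, let $c_i=x_1\cdots x_i\,y_{i+1}\cdots y_n$. With probability $\alpha_k\beta_k$ we have $f_1(x)\ge k$ and $f_2(y)\ge n-k$, and in that event $f(c_i)=v$ for some $i$. On LOTZ, this is because $c_k=1^k0^{n-k}$. On OneMinMax, the number of 1-bits is at most $k$ in $c_0=y$, is at least $k$ in $c_n=x$, and changes by at most one from $c_i$ to $c_{i+1}$.

Since $x$ has the same distribution as $c_0=y$, the string $x'$ of step 2 satisfies
$$\Pr[f(x')=v]=0.1\Pr[f(c_0)=v]+\frac{0.9}{n}\sum_{i=1}^n\Pr[f(c_i)=v]\ \ge\ \frac{\Pr[\exists i: f(c_i)=v]}{10n}\ \ge\ \frac{\alpha_k\beta_k}{10n}.$$
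Mutation leaves $x'$ unchanged with probability at least $1/4$. ∎

It remains to add up the waiting times for raising $M_1$ and $M_2$ to $n$ and for collecting the missing vectors.

*Proof of Theorem 1.* Consider three counters: $n-M_1$, $n-M_2$, and the number $m$ of Pareto front vectors missing from the archive. None of them ever increases, by Lemma 1(a) and Section 2.3. Define the *level* of a generation to be the first of these counters that is positive at its start, together with its value $s$. A level that has been left is never visited again.

Suppose that at some level every trial has probability at least $p$, where $p\le1/\mu$, of producing a child that lowers the counter. In expectation, at most $1/p$ trials are made at this level up to and including the first such child. Each trial costs at most two evaluations, and completing the last generation costs at most $\mu$ more. So the expected cost of the level is at most $2/p+\mu\le3/p$. We now give $p$ for each level.

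*Levels $n-M_j=s$.* A solution with $f_j=M_j$ has $s$ one-bit flips that raise $f_j$ on OneMinMax. On LOTZ it has one: flip the first 0-bit if $j=1$, or the last 1-bit if $j=2$. By Lemma 1(b), with probability at least $1/(10\mu)$ the parent $x$ is such a solution and crossover is skipped. By Lemma 1(a), an improved child lowers the counter. So we can take
$$p=\frac{s}{40\mu n}\ \text{ on OneMinMax},\qquad p=\frac1{40\mu n}\ \text{ on LOTZ}.$$

*Levels $m=s$.* Here $M_1=M_2=n$, so Lemma 1(b) gives $\alpha_k,\beta_k\ge1/\mu$ for all $k$, and thus $\alpha_k\beta_k\ge1/\mu^2$. On OneMinMax, every solution satisfies $f_1\ge k$ or $f_2\ge n-k$, so $\alpha_k+\beta_k\ge1$. The larger factor is then at least $1/2$, and $\alpha_k\beta_k\ge1/(2\mu)$. We sum Lemma 2 over the $s$ missing vectors, which correspond to disjoint events, and can take
$$p=\frac{s}{80\mu n}\ \text{ on OneMinMax},\qquad p=\frac{s}{40\mu^2n}\ \text{ on LOTZ}.$$

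All four values of $p$ are at most $1/\mu$, since $s\le n+1$. Adding $3/p$ over all levels to the $\mu$ initial evaluations bounds the expected running time by
$$\mu+2\sum_{s=1}^{n}\frac{120\mu n}{s}+\sum_{s=1}^{n+1}\frac{240\mu n}{s}=O(\mu n\log n)$$
on OneMinMax, and by
$$\mu+2\sum_{s=1}^{n}120\mu n+\sum_{s=1}^{n+1}\frac{120\mu^2n}{s}=O(\mu n^2+\mu^2n\log n)$$
on LOTZ. ∎

For constant $\mu$, the bounds are $O(n\log n)$ and $O(n^2)$, whereas the first two rows of Table 1 give at best $O(n^2\log n)$ and $O(n^3)$. This is the speed-up of [Bian et al., 2024]. As there, it is a comparison of upper bounds.

The proof also shows why $\mu^2$ appears only in the bound for LOTZ. On OneMinMax, every solution can serve as one of the two parents needed for a given target, so at most one of the two roles is hard to fill. On LOTZ, a solution may fall short of the target in both objectives, and then it can serve as neither.

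## 4 Conclusion

In this paper, we have proved the four running time bounds of Bian et al. [2024], for the same population sizes, from a single inequality for one-point crossover. Classifying parents by how they compare with the target makes it unnecessary to study what the population contains. The selection and update rules enter only through Lemma 1, so the bounds hold for any other rules that satisfy this lemma and draw the two parents independently from one distribution. A question left open here is whether finer properties of crowding distance or hypervolume can remove the term $\mu^2n\log n$ for LOTZ, which matters only when $\mu$ grows faster than $n/\log n$.
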